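\documentclass[authoryear,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent\textit{$\circ$~#1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{Estimating the two-sided input of a Lévy-driven storage system\\ from discrete workload observations}
\author{Claude}
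\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the Lévy input of a storage system from workload observations on a fixed grid, allowing a Brownian part and jumps in both directions. In this setting the stationary workload distribution does not determine the input. Under Cramér's condition and mild nondegeneracy conditions, we show that a minimum distance estimator based on pairs of consecutive observations converges at a polynomial rate, for every grid width. Smooth functionals of the Lévy triplet are estimated at rate $n^{-1/2}$ in a class that covers inputs with a Brownian part, spectrally negative inputs, and two-sided compound Poisson inputs with drift. In this class the minimax sup-norm rate for an $s$-smooth density of the downward jumps is $(\log n/n)^{s/(2s+11)}$. Observing the input itself on the same grid is known to give only logarithmic rates when there is a Brownian part.
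\end{abstract}
\end{frontmatter}

\section{Introduction}
A Lévy-driven queue is a Lévy process reflected at $0$. Its probabilistic theory covers input with upward jumps, with downward jumps, and with both; see \cite{dm2015}. Downward jumps describe, for instance, batch demands on an inventory or the sudden removal of work from a queue. Before such a model can be used, its input must be estimated, and often the available data are periodic readings of the workload. To our knowledge, the existing nonparametric theory for this problem assumes that there are no downward jumps.

There is a structural reason for this. Without downward jumps, the Pollaczek--Khintchine formula expresses the Lévy exponent through the stationary workload distribution and one constant. The estimator of \cite{nmr2022} converges to exactly this expression. With downward jumps, the constant is replaced by an unknown function. In the extreme case of spectrally negative input the stationary workload is always exponential, so it reveals a single number. All further information lies in the dependence between observations, and the transition kernel has no convenient form. This paper shows that the information can be extracted, and determines how much of it there is.

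\subsection{Approach and main contributions}
The main contribution is an inversion bound (Theorem~\ref{t:inv}). It controls the difference between the generators of two inputs by the difference between the laws of two consecutive workload observations. The missing function is the mean time needed to empty the system, as a function of the initial level. This time is not observed. However, the Green operator of the busy period commutes with the transition operator, and the Wiener--Hopf factorization turns this fact into a \emph{linear} integral equation of the second kind for the missing function. The equation alone cannot fix the time scale. We remove the remaining ambiguity by comparing the two systems far from the boundary.

Second, we deduce convergence rates for a minimum distance estimator (Theorem~\ref{t:rate}). For smooth functionals of the triplet the error is $O(n^{-1/4})$ in general. It is $O(n^{-1/2})$ under a regularity condition that holds for the standard classes of input. The grid width is fixed and arbitrary, and the Blumenthal--Getoor index is unrestricted.

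Third, we find the minimax rate for the Lévy density of the downward jumps (Theorem~\ref{t:minimax}). The problem turns out to be as hard as estimating the fifth derivative of a regression function. In particular, although the reflected path is a function of the input path, samples of the former can be far more informative than samples of the latter.

Our results concern rates only. The constants come from a compactness argument, and we give neither a limit distribution nor a fast algorithm. Heavy-tailed upward jumps are not covered.

\subsection{Related literature}
\cite{ant2021} survey statistical inference for queues. For the M/G/1 queue observed on a grid, \cite{hp2006} invert the Pollaczek--Khintchine formula, and \cite{jk2026} obtain the rate $\log n/\sqrt n$ for the service-time distribution function. The latter authors select the intervals in which the system cannot have emptied. No such intervals exist when there is a Brownian part. \cite{rbm2019} treat spectrally positive input observed at Poisson times, and \cite{r2023} builds a job-size estimator on their method. \cite{nmr2022}, which is our starting point, transfers the method to equidistant observations of a system with subordinator input.

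For an unreflected Lévy process observed on a fixed grid, a Brownian part makes estimation of the jump measure severely ill-posed. Logarithmic minimax rates are proved by \cite{nr2009} and \cite{g2009}.

We borrow ideas from inference for other Markov processes. \cite{hs1995} derived moment conditions from the fact that the generator commutes with the transition operator. \cite{ghr2004} and \cite{n2024} recover reflected diffusions on bounded domains from the transition operator. They rely on its eigenfunctions and on self-adjointness, which is not available here.

\section{Model}\label{s:model}
We use standard facts from fluctuation theory, for which we refer to \citet[Chapters III, VI and VII]{b1996}. The net input $X(\cdot)$ is a real Lévy process with exponent $\Phi(z)=\log\bbE e^{zX(1)}$ and generator
\[
\cA\phi(x)=b\phi'(x)+\tfrac12\sigma^2\phi''(x)+\int\big(\phi(x+u)-\phi(x)-\phi'(x)\langle u\rangle\big)\,\nu(\dd u),
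\]
where $\langle u\rangle=\max\{-1,\min\{u,1\}\}$. Put $I(t)=-\inf_{s\le t}X(s)$ and $Y(t)=X(t)+I(t)$. The workload is
\begin{equation}\label{e:V}
V(t)=\max\{Y(t),V(0)+X(t)\}=Y(t)+(V(0)-I(t))^+ .
\end{equation}
By time reversal, $(X(t),Y(t))$ has the law of $(X(t),\sup_{s\le t}X(s))$.

We assume that $X\not\equiv0$ and that Cramér's condition holds: $\Phi(\theta)=0$ for some $\theta>0$. Then $V(\cdot)$ has a stationary distribution $\pi$, which is the law of $\sup_tX(t)$. Define
\[
m(\dd z)=\int_0^\infty\bbP(I(t)\in\dd z)\,\dd t ,
\]
so that $m[0,x]$ is the mean time until $x+X(\cdot)$ becomes negative. At an independent exponential time, $I$ and $Y$ are independent. Letting the rate of this time tend to zero gives
\begin{equation}\label{e:wh}
\int_0^\infty\bbP(I(t)\in\dd z,\ Y(t)\in\dd y)\,\dd t=m(\dd z)\,\pi(\dd y).
\end{equation}

Write $\check\rho$ for the image of a measure $\rho$ under $x\mapsto-x$, $\cL\rho(z)=\int e^{-zx}\rho(\dd x)$ for its transform, and $D\rho$ for its distributional derivative on $\bbR$. Functions on $[0,\infty)$ are extended by zero, and absolutely continuous measures are identified with their densities. Let $\tau_t$ be the law of $-X(t)$, and $\cU=\int_0^\infty\tau_t\,\dd t$. By \eqref{e:wh}, $\cU=m*\check\pi$. For $0<\re z<\theta$ we have
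\begin{equation}\label{e:factor}
-\frac1{\Phi(z)}=\cL m(z)\,\cL\check\pi(z),\qquad \frac1{\cL m(z)}=z\,\cL\vartheta_-(z),\qquad \frac1{\cL\check\pi(z)}=1-z\,\cL\vartheta_+(z),
\end{equation}
with positive measures $\vartheta_\pm$. The last two identities hold because $m$ and $\pi$ are renewal measures of the descending and the (killed) ascending ladder height process. Without downward jumps, $m$ is a multiple of Lebesgue measure and the first identity is the Pollaczek--Khintchine formula.

Fix $K\ge2$. Let $\cX$ be the class of inputs satisfying the following conditions.
\begin{itemize}
\item[(A1)] $\theta\in[1/K,K]$ and $|b|+\sigma^2+\int\min\{|u|,u^2\}\,e^{(\theta+1/K)u^+}\nu(\dd u)\le K$.
\item[(A2)] $|\Phi(\ii u)|\ge|u|^{1/K}$ for real $|u|\ge K$.
\item[(A3)] $\pi(\dd x)\ge K^{-1}e^{-\theta x}\,\dd x$ on $[0,\infty)$.
\end{itemize}
Let $\cX_1$ be the subclass in which, moreover, with $\pi_0=\pi(\{0\})$,
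\begin{itemize}
\item[(A4)] $\pi(\dd x)=\pi_0\delta_0(\dd x)+e^{-\theta x}r(x)\,\dd x$, where $Dr$ and $D(\pi_0m)$ are signed measures of total variation at most $K$.
\end{itemize}

\begin{proposition}\label{p:examples}
Suppose that $\bbE|X(1)|<\infty$ and that $\Phi$ is finite at some point beyond $\theta$. If $\sigma>0$, or $X$ has no upward jumps, or $X$ is a compound Poisson process plus a nonzero drift, then $X\in\cX_1$ for all large $K$.
\end{proposition}

\begin{proof}
We use Wiener's lemma. It states that if $\kappa$ is a nonzero multiple of $\delta_0$ plus an integrable function, and $\cL\kappa$ has no zeros on $\ii\bbR$, then $\kappa$ has a convolution inverse of finite total variation. If $\kappa$ is supported on $[0,\infty)$ and $\cL\kappa$ has no zeros in $\re z\ge0$, the inverse is also supported on $[0,\infty)$.

Condition (A1) is clear, and (A2) holds because $\liminf_{|u|\to\infty}|\Phi(\ii u)/u|>0$ in each case. Consider a subordinator with finite mean, drift $d>0$ and Lévy tail $T$. Its renewal measure has a continuous positive density \citep[Theorem III.5]{b1996}, whose derivative has transform $1/(d+\cL T)$. The denominator has no zeros in $\re z\ge0$. Hence the density has finite total variation and a positive limit at infinity.

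The measure $e^{\theta x}\pi(\dd x)$ is the renewal measure of the ascending ladder height process under the exponential tilt with parameter $\theta$, and this process has finite mean \citep{bd1994}. Its drift is positive when $X$ creeps upward. This gives (A3) and (A4), with $\pi_0=0$, in all cases except compound Poisson input with negative drift.

In that case $X$ creeps downward, so the argument applies to $m$, which thus has a positive density $m'$ of finite total variation. The tilted ladder height density $\rho(x)=\pi_0e^{\theta x}\int m'(u-x)\,\nu(\dd u)$, $x>0$, has finite mean and finite total variation, and is bounded away from zero near $0$. Thus $r=\pi_0\sum_{j\ge1}\rho^{*j}$ is bounded away from zero on bounded intervals, and
\[
\cL Dr(z)=\frac{\pi_0(1+z)\,\cL\rho(z)}{(1-\cL\rho(z))(1+1/z)}.
\]
Wiener's lemma applies to the denominator, so $r$ has finite total variation and a positive limit.
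\end{proof}

Fix the grid width $\Delta>0$ and put $\eta=1/(20K)$, so that $\eta\le\theta/20$. Positive constants $c,C$ may depend on $K$, $\Delta$ and fixed auxiliary functions, but not on the input.

The class defined by (A1) and (A2) is compact under weak convergence. Along a convergent sequence, $\theta$ converges, and so does $\Phi$ on $[0,\theta]$. Strict convexity of $\Phi$, and Doob's inequalities for the martingale $e^{\theta X(\cdot)}$, therefore give
\begin{equation}\label{e:basic}
\Phi(\lambda)\le-c\quad(\eta\le\lambda\le\tfrac{19}{20}\theta),\qquad \pi[x,\infty)\le e^{-\theta x},\qquad \sup_{t\le\Delta}\bbE e^{\theta Y(t)}\le C .
\end{equation}
By \eqref{e:V}, two workloads with the same input agree once $I(t)$ exceeds both initial values. Since $\bbP(I(t)\le x)\le e^{\eta x+t\Phi(\eta)}$,
\begin{equation}\label{e:tv}
\|\bbP_x(V(t)\in\cdot)-\pi\|_{\rm TV}\le Ce^{\eta x-ct}.
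\end{equation}
Taking $x=0$ shows that $\pi$ depends weakly continuously on the input. Hence $\cX$ is compact.

\section{Estimator of the Lévy triplet}\label{s:estimator}
We observe $V_i=V(i\Delta)$, $i=0,\dots,n$, from the stationary workload process. Let $\mu$ be the law of $(V_0,V_1)$, and $\mu_n$ the empirical law of the pairs $(V_{i-1},V_i)$. For a signed measure $\rho$ on $[0,\infty)^2$ and $0<h\le1$, set
\[
\cN_{h,\theta}(\rho)=\sum_{k=0}^\infty e^{\theta k/3}\int_{-1}^\infty e^{\eta y}\,\sup_B\big|\rho(B\times(y,\infty))\big|\,\dd y ,
\]
where $B$ runs through the subintervals of $[k,k+1)$ that are shorter than $h$. This is a weighted Kolmogorov norm. The values $y<0$ account for the first marginal of $\rho$.

Objects belonging to a second input $\tilde X$ carry a tilde. Given a class of inputs, either $\cX$ or $\cX_1$, the estimator $\hat X_n$ is an element of the class that minimizes
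\[
\tilde X\mapsto\cN_{h,\tilde\theta}(\mu_n-\tilde\mu)
\]
to within $1/n$. The criterion is a Borel function, so a universally measurable choice exists \citep{bp1973}. Define $d_h(X,\tilde X)=\cN_{h,\min\{\theta,\tilde\theta\}}(\mu-\tilde\mu)$. If the true input belongs to the class, then
\begin{equation}\label{e:md}
d_h(X,\hat X_n)\le2\,\cN_{h,\theta}(\mu_n-\mu)+1/n .
\end{equation}

Let $\hat\cA_n$ be the generator of $\hat X_n$. We assess the estimator through the linear functionals $\cA\phi(0)$ of the triplet $(b,\sigma^2,\nu)$. Here $\phi$ is smooth, and its size is measured by
\[
[\phi]_j=\sum_{i=0}^j\int_\bbR\big(e^{-\eta x}+e^{-4\theta x/5}\big)\,|\phi^{(i)}(x)|\,\dd x .
\]

\section{Inversion bound}\label{s:inv}

\begin{theorem}\label{t:inv}
The following bounds hold for all smooth $\phi$ for which the norms involved are finite.
\begin{itemize}
\item[(a)] If $X,\tilde X\in\cX$, then $|\cA\phi(0)-\tilde\cA\phi(0)|\le C\,d_1(X,\tilde X)^{1/2}\,[\phi]_5$.
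\item[(b)] If $X,\tilde X\in\cX_1$ and $0<h\le1$, then $|\cA\phi(0)-\tilde\cA\phi(0)|\le C\,h^{-1}d_h(X,\tilde X)\,([\phi]_5+h[\phi]_6)$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove both parts together. In (a) put $h=0$ and $\varepsilon=d_1^{1/2}$, and omit all terms with a factor $h$. In (b) put $\varepsilon=d_h/h$, and note that $d_1\le2\varepsilon$. The prefix $\delta$ denotes a difference, as in $\delta\pi=\pi-\tilde\pi$.

\step{Preliminaries}
The law $\mu$ determines the input. Indeed, by (A3) and \eqref{e:V} it determines the transition kernel, and the law of $V(\Delta)-x$ under $\bbP_x$ tends to that of $X(\Delta)$ as $x\to\infty$. Also, $\mu$ depends continuously on the input. Thus two convergent sequences of inputs with $d_1\to0$ have the same limit. By compactness there is $\varepsilon_0\in(0,1)$ such that $\varepsilon\le\varepsilon_0$ implies $|\tilde\theta-\theta|\le\theta/20$. We may assume $\varepsilon\le\varepsilon_0$, because $|\delta\cA\phi(0)|\le C[\phi]_3$ always holds.

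For a function $u$ and a signed measure $\rho$ on $\bbR$, put
\[
\|u\|_\lambda=\sup_xe^{-\lambda x}|u(x)|,\qquad \|u\|_{\lambda,h}=\|e_h*u\|_\lambda,\qquad |\rho|_\lambda=\int e^{-\lambda x}|\rho|(\dd x),
\]
where $e_h$ is the exponential law with mean $h$ and $e_0=\delta_0$. Convolution with $\rho$ multiplies each of these norms by at most $|\rho|_\lambda$. Since $u=e_h*u+hD(e_h*u)$, we also have
\begin{equation}\label{e:conv}
\|u*\rho\|_\lambda\le\|u\|_{\lambda,h}\,\big(|\rho|_\lambda+h|D\rho|_\lambda\big).
\end{equation}
Define the following operators on functions on $[0,\infty)$:
\begin{gather*}
P_tu(x)=\bbE_xu(V(t)),\qquad Q_tu(x)=\bbE[u(x+X(t));\,I(t)\le x],\qquad G=\int_0^\infty Q_t\,\dd t,\\
\Pi u(x)=\int u(x+v)\,\pi(\dd v),\qquad Ju(x)=\int_0^xu(v)\,\dd v .
\end{gather*}
Write $P=P_\Delta$, $Q=Q_\Delta$, and $\one$ for the indicator of $[0,\infty)$. From \eqref{e:V} and \eqref{e:wh},
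\begin{gather}
JQ_tu=P_tJu-P_tJu(0)\one,\qquad J\Pi u=\Pi Ju-\Pi Ju(0)\one,\qquad Gu=m*\Pi u,\label{e:ids}\\
|P_tu(x)-u*\tau_t(x)|\le2\,\bbE\sup_{0\le v\le Y(t)}|u(v)|,\qquad x\ge0.\label{e:free}
\end{gather}
Let $\eta\le\lambda\le9\theta/10$ and $t\le\Delta$. By \eqref{e:factor} and \eqref{e:basic}, for both inputs these operators have norm at most $C$ with respect to $\|\cdot\|_\lambda$, and the measures $\tau_t,m,\check\pi,\cU,\vartheta_\pm$ have $|\cdot|_\lambda$-norm at most $C$. In (b), condition (A4) gives the same for $D\check p$ and $D\cU=D(\pi_0m)+m*D\check p$, where $p=\pi-\pi_0\delta_0$.

The central object is the twice integrated difference
\[
\Theta(x)=\int(x-z)^+\,\delta m(\dd z).
\]

\step{Quantities controlled by the data}
We claim that
\begin{equation}\label{e:data}
\|\delta\Pi\,Ju\|_\eta+\|\delta P\,Ju\|_{3\theta/4,h}+\tilde\pi_0\,|\delta P\,Ju(0)|\le C\varepsilon\|u\|_\eta .
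\end{equation}
Let $\|u\|_\eta=1$ and $U=\delta P\,Ju$. The second marginal of $\delta\mu$ gives $\int_0^\infty e^{\eta y}|\delta\pi(y,\infty)|\,\dd y\le d_1$, which bounds the first term. For an interval $B\subset[k,k+1)$ shorter than $l\le1$,
\[
\int_BU\,\dd\pi=\int_0^\infty u(y)\,\delta\mu(B\times(y,\infty))\,\dd y-\int_B\tilde PJu\;\dd(\delta\pi).
\]
On $B$, the functions $PJu$ and $\tilde PJu$ have supremum and Lipschitz constant at most $Ce^{\eta k}$, by \eqref{e:ids}. Integrate the last term by parts and use $\min\{\theta,\tilde\theta\}/3-\eta\ge\theta/4$. This yields
\begin{equation}\label{e:loc}
\Big|\int_BU\,\dd\pi\Big|\le Cd_l\,e^{-\theta k/4}.
\end{equation}

In (a), take $l=1$ and $B\ni x$ of length $\varepsilon$ (if $\varepsilon=0$, then $X=\tilde X$). By (A3), $|U(x)|\le C\varepsilon e^{\eta k}+Cd_1\varepsilon^{-1}e^{3\theta k/4}$, which proves \eqref{e:data}.

In (b), the choice $B=\{0\}$ and the bound $|\delta\pi_0|\le Cd_h$ handle the third term. On $(k,k+1)$, the function $1/p$ has supremum and variation at most $Ce^{\theta k}$. Another integration by parts turns \eqref{e:loc} into $|\int_BU\,\dd x|\le Cd_he^{3\theta k/4}$ for $B$ shorter than $h$. Hence $|\int_{x-v}^xU|\le C(1+v/h)\,d_he^{3\theta x/4}$ for all $v>0$. Integrating against $h^{-2}e^{-v/h}\,\dd v$ bounds $e_h*U(x)$ and proves \eqref{e:data}.

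We record two consequences. First, $\delta G\,u=\delta m*\Pi u+\tilde m*\delta\Pi\,u$. So if $\Pi u$ is locally of bounded variation, then
\begin{equation}\label{e:dG}
\|J\,\delta G\,u-\Theta*D\Pi u\|_\eta\le C\varepsilon\|u\|_\eta .
\end{equation}
Second, for any function $U$ on $[0,\infty)$ define $\Gamma U=\tilde m*(\tilde\Pi U-\tilde\Pi U(0)\one)$. Then $J\tilde G=\Gamma J$, $\Gamma\one=0$ and $\Gamma U(0)=0$. Moreover $\Gamma U=\tilde\cU*U-\tilde m*W$, where $W(x)=\int U(\min\{x,0\}+v)\,\tilde\pi(\dd v)$ for $x\in\bbR$. Let $3\theta/4\le\gamma\le4\theta/5$. Applying \eqref{e:conv} to the part of $\tilde\pi$ on $(0,\infty)$ gives $|W(x)|\le Ce^{\gamma\min\{x,0\}}(\|U\|_{\gamma,h}+\tilde\pi_0|U(0)|)$. Applying it also to $\tilde\cU$, we obtain
\begin{equation}\label{e:Gamma}
\|\Gamma U\|_\gamma+\|\Gamma U-\tilde\cU*U\|_\eta\le C\big(\|U\|_{\gamma,h}+\tilde\pi_0|U(0)|\big).
\end{equation}
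In particular, by \eqref{e:ids} and \eqref{e:data},
\begin{equation}\label{e:GdQ}
\|J\tilde G\,\delta Q\,u\|_\gamma=\|\Gamma\,\delta P\,Ju\|_\gamma\le C\varepsilon\|u\|_\eta .
\end{equation}

\step{Reduction to an estimate for $\Theta$}
We show below that
\begin{equation}\label{e:key}
\|\Theta\|_{4\theta/5,h}\le C\varepsilon .
\end{equation}
This implies the theorem. Indeed, \eqref{e:factor} gives $\delta\Phi=-\Phi\,\cL\delta m/\cL\tilde m-\tilde\Phi\,\cL\delta\check\pi/\cL\check\pi$. Since $\cL\delta m=z^2\cL\Theta$ and $\cL(\cA\phi)=\Phi\,\cL\phi$, this means that
\[
\delta\cA\,\phi(0)=-\big(\Theta*\tilde\vartheta_-*\cA\phi'''\big)(0)-\int\tilde\cA(\phi-\vartheta_+*\phi')\;\dd(\delta\pi).
\]
By (A1) and Taylor's formula, applying either generator costs two derivatives, both in $|\cdot|_\lambda$ and in $\|\cdot\|_\lambda$. So \eqref{e:conv} and \eqref{e:key} bound the first term by $C\varepsilon([\phi]_5+h[\phi]_6)$. By \eqref{e:data}, the second is at most $C\varepsilon\sum_{i\le4}\|\phi^{(i)}\|_\eta\le C\varepsilon[\phi]_5$.

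The norm $\|\cdot\|_{\lambda,h}$ decreases in $h$, because $e_h$ is the convolution of $e_{h'}$ with a probability measure on $[0,\infty)$ when $h'\le h$. Also $d_h$ increases in $h$. In (b) it therefore suffices to prove \eqref{e:key} for all sufficiently small $h$.

Suppose now that \eqref{e:key} fails. Then there is a sequence of triples $(X,\tilde X,h)$ along which
\begin{equation}\label{e:contra}
h\to0,\qquad \varepsilon/\|\Theta\|_{4\theta/5,h}\to0 .
\end{equation}
We suppress the index of the sequence and pass to subsequences freely. Since $\|\Theta\|_\eta\le C$, we have $\varepsilon\to0$. So we may assume that $X$ and $\tilde X$ converge to a common limit $X_\infty\in\cX$. Put $\Lambda=[3\theta_\infty/4,4\theta_\infty/5]$.

\step{Choice of a test function and a weight}
The measures $\cU$ and $\cU_\infty$ are absolutely continuous, and
\begin{equation}\label{e:U}
|\cU-\cU_\infty|_\lambda\to0,\qquad\lambda\in\Lambda .
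\end{equation}
To see this, take $\zeta\in C_c^\infty(0,\infty)$. Integration by parts in $t$ shows that the Fourier transform of $\int\zeta(t)\tau_t\,\dd t$ is $O(|\Phi(\ii u)|^{-j})$ for every $j$. By (A2) these measures have densities, which converge uniformly. They are bounded in $|\cdot|_{\lambda'}$ for $\lambda'$ near $\lambda$, so they converge in $|\cdot|_\lambda$. Their distance to $\cU$ is at most $\int_0^\infty|1-\zeta(t)|e^{-ct}\,\dd t$, which can be made arbitrarily small.

Next, there is $f_0\in C_c^\infty(0,\infty)$ such that, for the limiting input,
\begin{equation}\label{e:f0}
\int Gf_0\,\dd\pi=0,\qquad\int GQf_0\,\dd\pi\ne0 .
\end{equation}
Otherwise the measure $\pi GQ$ is a multiple of $\pi G$ on $(0,\infty)$, and hence so is $\pi G-\pi GQ=\int_0^\Delta\pi Q_t\,\dd t$. By \eqref{e:V}, $0\le\pi-\pi Q_t\le\bbP(Y(t)\in\cdot)$. Here $\bbE e^{\theta Y(t)}<\infty$ for all $t$, whereas $\int e^{\theta y}\pi(\dd y)=\infty$ by (A3). Integrate $e^{\theta y}$ over $(0,L)$, divide by $\int_{(0,L)}e^{\theta y}\pi(\dd y)$, and let $L\to\infty$. The ratio for $\pi Q_t$ tends to $1$. So the ratio for $\int_0^\Delta\pi Q_t\,\dd t$ tends to $\Delta$, while that for $\pi G$ tends to infinity. This is a contradiction.

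Both integrals in \eqref{e:f0} converge along our sequence. Indeed, they are time integrals of $\bbE[f_0(V(0)+X(t));\,I(t)\le V(0)]=O(e^{-ct})$. This expectation converges for almost every $t$, because in the limit $\int_0^\infty\bbP(I(t)=V(0))\,\dd t=\cU_\infty(\{0\})=0$. Subtract from $f_0$ a vanishing multiple of a fixed $f_1\in C_c^\infty(0,\infty)$ with $\int G_\infty f_1\,\dd\pi_\infty>0$. In this way we arrange that $\int Gf_0\,\dd\pi=0$ exactly, along the whole sequence. Put
\[
f=Gf_0,\qquad a=\Pi f,\qquad w=\Pi Qf,\qquad\kappa=Dw-Da*\tau_\Delta .
\]
Then $\|f\|_\eta\le C$, $a(0)=0$, and $w(0)$ has a nonzero limit. By \eqref{e:ids},
\[
Da=\one\cdot(\cU*D\Pi f_0),\qquad Dw=w(0)\delta_0+\one\cdot(\cU*D\Pi Qf_0).
\]
The functions $\Pi f_0$ and $\Pi Qf_0$ are mixtures of truncated translates of $f_0$, so their total variation is bounded. In (b) it follows that $|D^2a|_\lambda\le C$. In both cases, \eqref{e:U} and the Kolmogorov--Riesz criterion allow us to assume that $Da$ and $\kappa$ converge in $|\cdot|_\lambda$ for all $\lambda\in\Lambda$. The limit of $Da$ is absolutely continuous. The limit $\kappa_\infty$ is a nonzero multiple of $\delta_0$ plus an absolutely continuous measure.

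The transform $\cL\kappa_\infty$ is analytic in the open strip over $\Lambda$, and has a nonzero limit along vertical lines. It therefore has at most countably many zeros there. Fix $\gamma$ in the interior of $\Lambda$ such that no zero has real part $\gamma$. By Wiener's lemma, $\kappa_\infty$ has a convolution inverse of finite $|\cdot|_\gamma$-norm. Eventually $3\theta/4\le\gamma\le4\theta/5$. Set
\[
N=\|\Theta\|_{\gamma,h},\qquad Z=e_h*\Theta/N .
\]
Then $\|Z\|_\gamma=1$, and $\varepsilon/N\to0$ by \eqref{e:contra}. We may assume that $e^{-\gamma x}Z$ converges weak$^*$ in $L^\infty$ to $e^{-\gamma x}Z_\infty$. Then $Z*\rho\to Z_\infty*\rho$ locally uniformly for every absolutely continuous $\rho$ with $|\rho|_\gamma<\infty$. We show first that $Z_\infty=0$, and then that $\|Z\|_\gamma\to0$, which is the desired contradiction.

\step{Comparison far from the boundary}
We use the identity
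\begin{equation}\label{e:tk}
\tilde G\,\delta Q\,G=\int_0^\Delta\tilde Q_t\,\delta G\,Q_{\Delta-t}\,\dd t ,
\end{equation}
familiar from the proof of the Trotter--Kato theorem \citep[Section 3.4]{p1983}. Both sides equal the integral of $\tilde Q_sQ_t$ over $\{s<\Delta<t\}$ minus its integral over $\{t<\Delta<s\}$.

Fix a nonzero $u\ge0$ in $C_c^\infty(0,\infty)$ and any $\chi\in C_c^\infty(\bbR)$. Let $u_L=u(\cdot-L)$ and $\chi_L=\chi(\cdot-L)$, with $L>0$ so large that $\chi_L$ is supported in $(0,\infty)$. Apply \eqref{e:tk} to $u_L$, then apply $J\tilde G$, and integrate against $\chi_L'$. This last operation removes constants. By \eqref{e:Gamma} and \eqref{e:GdQ}, the left side is at most $C_L\varepsilon$ in absolute value. On the right side use $\tilde G\tilde Q_t=\tilde Q_t\tilde G$, \eqref{e:ids} and \eqref{e:dG}. The result is
\begin{equation}\label{e:far}
\Big|\int_0^\Delta\!\!\int\chi_L'\;\tilde P_t\Gamma U_t\,\dd x\,\dd t\Big|\le C_L\varepsilon,\qquad U_t=\Theta*D\Pi Q_{\Delta-t}u_L .
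\end{equation}

We now replace each operator by the corresponding convolution on $\bbR$. Let $\lambda=9\theta/10$. We claim that for $s\le\Delta$,
\begin{equation}\label{e:repl}
|D\Pi Q_su_L-\check\pi*\tau_s*u_L'|_\gamma\le Ce^{-\lambda L}.
\end{equation}
We have $\tau_s*u_L(x)-Q_su_L(x)=\bbE[u_L(x+X(s));\,x<I(s)]$. As a function of $x$, the integrand has bounded total variation, vanishes for $x<L-Y(s)$, and vanishes identically unless $Y(s)>L$. By \eqref{e:basic}, the derivative of the difference is thus at most $Ce^{-\theta L}$ in both $|\cdot|_\gamma$ and $|\cdot|_\lambda$. In particular $F=\check\pi*Q_su_L$ satisfies $|DF|_\lambda\le Ce^{-\lambda L}$. Finally $\Pi Q_su_L=\one\cdot F$, and $|D(\one\cdot F)-DF|_\gamma\le2|DF|_\lambda$. This proves \eqref{e:repl}.

It follows that $\|U_t\|_{\gamma,h}\le CNe^{-\gamma L}$, and clearly $U_t(0)=0$. On the support of $\chi_L$ we make three replacements.
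\begin{itemize}
\item Replacing $\tilde P_t$ by convolution with $\tilde\tau_t$ costs $CNe^{-\gamma L}$, by \eqref{e:free} and \eqref{e:Gamma}.
\item Replacing $\Gamma$ by convolution with $\tilde\cU$ costs $CNe^{-(\gamma-\eta)L}$, by \eqref{e:Gamma}.
\item Using \eqref{e:repl} costs $CNe^{-(\lambda-\gamma)L}$, because $\|\tilde\cU*\Theta\|_\gamma\le CN$ by \eqref{e:conv}.
\end{itemize}
The resulting expression is translation invariant. Thus \eqref{e:far} gives
\[
\Big|\int\chi'\;(\Theta*\omega*u')\,\dd x\Big|\le C_L\varepsilon+CNe^{-\theta L/10},\qquad\omega=\tilde\cU*\check\pi*\int_0^\Delta\tilde\tau_t*\tau_{\Delta-t}\,\dd t .
\]

Here $\Theta*u'/N=Z*(u'+hu'')$ is bounded in $\|\cdot\|_\gamma$ and tends to $Z_\infty*u'$ locally uniformly. The measures $e^{-\gamma x}\omega(\dd x)$ converge weakly to $e^{-\gamma x}\omega_\infty(\dd x)$, where $\cL\omega_\infty$ is finite and positive on $(0,\theta_\infty)$. Divide by $N$, pass to the limit along the sequence, and then let $L\to\infty$. As $\chi$ is arbitrary, $Z_\infty*\omega_\infty*u''=0$. Since $Z_\infty$ vanishes on $(-\infty,0)$, we may take transforms at real points of $(\gamma,\theta_\infty)$. This gives $\cL Z_\infty=0$ on that interval, so $Z_\infty=0$.

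\step{The commutation equation}
Since $GQ=QG$ and $\tilde G\tilde Q=\tilde Q\tilde G$,
\[
\delta G\,Qf-Q\,\delta G\,f=\delta Q\,\tilde Gf-\tilde G\,\delta Q\,f .
\]
Apply $J$, and use \eqref{e:ids}, \eqref{e:data}, \eqref{e:dG} and \eqref{e:GdQ}. With $g=\Theta*Da$ we obtain $\Theta*Dw-Pg=q\one+R$, where $q$ is a real number and $\|R\|_{\gamma,h}\le C\varepsilon$. Equivalently, on all of $\bbR$,
\begin{equation}\label{e:fred}
\Theta*\kappa=(Pg-g*\tau_\Delta)+q\one+R .
\end{equation}
The function $g/N=Z*Da+hZ*D^2a$ is bounded in $\|\cdot\|_\gamma$. It tends to zero locally uniformly, because $Z_\infty=0$, $Da$ converges to an absolutely continuous limit, and $h\to0$. Use \eqref{e:free} for $x\ge0$, and $x+X(\Delta)\le Y(\Delta)$ for $x<0$. This gives, for every $L>0$,
\[
\|Pg-g*\tau_\Delta\|_\gamma\le2\,\bbE\Big[e^{\gamma Y(\Delta)}\sup_{v\le Y(\Delta)}e^{-\gamma v}|g(v)|\Big]\le2e^{\gamma L}\sup_{[0,L]}|g|+Ce^{-\theta L/5}\|g\|_\gamma .
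\]
So the left side is $o(N)$. Convolve \eqref{e:fred} with $e_h$ and divide by $N$ to get
\[
\|Z*\kappa_\infty-(q/N)\,e_h*\one\|_\gamma\to0 .
\]
Integrating over $[1,2]$ and using $Z_\infty=0$ shows that $q/N\to0$. Hence $\|Z*\kappa_\infty\|_\gamma\to0$. As $\kappa_\infty$ is invertible, $\|Z\|_\gamma\to0$. This contradicts $\|Z\|_\gamma=1$ and proves \eqref{e:key}.
\end{proof}

\section{Rates of convergence}\label{s:rates}

\begin{theorem}\label{t:rate}
Let $\Delta>0$ and $n\ge2$, and take $h=1$ in the definition of the estimator. If it is computed over $\cX$, then
\[
\sup_{X\in\cX}\bbE\sup_{[\phi]_5\le1}|\hat\cA_n\phi(0)-\cA\phi(0)|\le Cn^{-1/4}.
\]
If it is computed over $\cX_1$, then
\[
\sup_{X\in\cX_1}\bbE\sup_{[\phi]_6\le1}|\hat\cA_n\phi(0)-\cA\phi(0)|\le Cn^{-1/2}.
\]
\end{theorem}

\begin{remark}
In $\cX_1$ the rate $n^{-1/2}$ applies to $\int\phi\,\dd\nu$ for every $\phi\in C_c^\infty(\bbR\setminus\{0\})$. Multiplying $e^{zx}$ by a smooth cutoff, we see that it also applies to $\Phi(z)$ in two situations: for $\re z\le0$ if the downward jumps are bounded, and for $\re z>4\theta/5$ if the upward jumps are bounded (in particular for spectrally negative input).

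For the Brownian coefficient, take $\phi(x)=x^2\chi(x/l)$ with $\chi$ a cutoff equal to $1$ near $0$. Then $[\phi]_6\le Cl^{-3}$. If $\int_{|u|\le1}|u|^\beta\nu(\dd u)\le K$ with $\beta<2$, the bias is $O(l^{2-\beta})$. So $\sigma^2$ is estimated at rate $n^{-(2-\beta)/(10-2\beta)}$. We do not claim that this rate, or the rate $n^{-1/4}$, is optimal.
\end{remark}

\begin{proof}
By Theorem~\ref{t:inv} and \eqref{e:md}, it suffices to show that
\begin{equation}\label{e:emp}
\bbE\,\cN_{h,\theta}(\mu_n-\mu)\le C\sqrt{h\log(e/h)/n}
\end{equation}
for $h=1$ and $X\in\cX$. For later use we also prove this for $n^{-1/5}\le h\le1$ and $X\in\cX_1$.

We use Theorem 2 of \cite{mpr2009}. It concerns stationary variables $\xi_i$, bounded by $1$, whose strong mixing coefficients decay geometrically. With $v^2=\operatorname{Var}\xi_1+2\sum_{i>1}|\operatorname{Cov}(\xi_1,\xi_i)|$, it gives
\[
\bbP\Big(\Big|\sum_{i=1}^n(\xi_i-\bbE\xi_i)\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{nv^2+1+x\log^2n}\Big),
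\]
where $c$ depends only on the mixing rate. So the expected maximum of $M$ such centered averages, in absolute value, is at most $Cv\sqrt{\log(2M)/n}+C\log(2M)\log^2n/n$, with $v$ the largest of their parameters.

Take $\xi_i=1\{V_{i-1}\in B,\ V_i>y\}$ with $B\subset[k,k+1)$. By \eqref{e:tv} the mixing condition holds uniformly. By the Markov property, \eqref{e:tv} and $V_1\le V_0+Y(\Delta)$,
\[
v^2\le C\,\bbE[\xi_1e^{\eta V_1}]\le C\pi(B)\,e^{4\eta k-3\eta y}.
\]

Divide $[k,k+1)$ into $\lceil1/h\rceil$ equal cells. Each has $\pi$-mass at most $Che^{-\theta k}$, by \eqref{e:basic} or (A4). Bisect each cell repeatedly into parts of equal $\pi$-mass, down to depth $\lceil\log_2n\rceil$. Atoms are split by attaching independent uniform marks to the $V_i$, which does not affect the bounds above.

An initial segment of a cell is the union of at most one part of each depth and a subset of one deepest part. The discrepancy of that subset exceeds the discrepancy of the part by at most $C/n$. Every interval shorter than $h$ is a signed sum of a bounded number of initial segments. Summing the maximal inequality over the depths therefore gives
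\[
\bbE\sup_B|(\mu_n-\mu)(B\times(y,\infty))|\le C\sqrt{\frac{h\log(e/h)}n}\,e^{-(\theta/2-2\eta)k-3\eta y/2}+\frac{C\log^4n}n .
\]
We use this when $\max\{k,y\}\le\theta^{-1}\log n$. Otherwise we use the bound $2e^{-\theta\max\{k,y\}}$ from \eqref{e:basic}. Since $\eta\le\theta/20$, the first term is summable against the weights in $\cN_{h,\theta}$. All other contributions total at most $Cn^{-1+1/3+1/20}\log^4n\le Cn^{-3/5}\le C\sqrt{h/n}$. This proves \eqref{e:emp}.
\end{proof}

\section{Minimax rate for the downward jumps}\label{s:minimax}
Fix $s>0$ and nondegenerate compact intervals $B,B'\subset(-\infty,0)$, with $B$ in the interior of $B'$. Let $\cX_1^s$ consist of the inputs in $\cX_1$ whose Lévy measure has, on $B'$, a density $\varrho$ with Hölder norm of order $s$ at most $K$. No smoothness is imposed outside $B'$.

\begin{theorem}\label{t:minimax}
For all sufficiently large $K$ and every $\Delta>0$, as $n\to\infty$,
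\[
\inf_{\hat\varrho_n}\ \sup_{X\in\cX_1^s}\ \bbE\sup_{x\in B}|\hat\varrho_n(x)-\varrho(x)|\asymp\Big(\frac{\log n}n\Big)^{s/(2s+11)},
\]
where the infimum is over all estimators based on $V_0,\dots,V_n$.
\end{theorem}

\begin{remark}
The inputs used for the lower bound are spectrally negative, and they share the same Brownian coefficient and stationary distribution. Knowing these in advance therefore does not improve the rate. The upper bound also holds for intervals in $(0,\infty)$, with the same proof, but we do not claim that it is sharp there.
\end{remark}

\begin{proof}
Put $h=(\log n/n)^{1/(2s+11)}$. Constants may now depend on $s$, $B$ and $B'$ as well.

\step{Upper bound}
Compute $\hat X_n$ over $\cX_1$ with this $h$. Take $\chi\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put $\phi_x(u)=h^{-1}\chi((u-x)/h)$ and $\hat\varrho_n(x)=\hat\cA_n\phi_x(0)$. For large $n$, uniformly in $x\in B$, we have $\cA\phi_x(0)=\int\phi_x\,\dd\nu=\varrho(x)+O(h^s)$ and $[\phi_x]_5+h[\phi_x]_6\le Ch^{-5}$. By Theorem~\ref{t:inv}(b), \eqref{e:md} and \eqref{e:emp}, the risk is at most $Ch^s+Ch^{-11/2}\sqrt{\log n/n}\le Ch^s$.

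\step{The hypotheses}
Let $\Phi_0(z)=z^2-156z/(1+z)$. This is Brownian motion with $\sigma^2=2$, minus standard exponential jumps arriving at rate $156$. Its Cramér root is $\theta=12$.

Choose $M\asymp1/h$ disjoint intervals $[u_j,u_j+h]\subset B$, a nonzero $\chi\in C_c^\infty(0,1)$, and a small $\varkappa>0$. The $j$th hypothesis adds to the Lévy density $156e^u$ the function
\[
\varkappa h^s\big(\chi^{(5)}+12h\chi^{(4)}\big)\big((u-u_j)/h\big),
\]
so that its exponent is $\Phi_j=\Phi_0+\beta_j$, with
\[
\beta_j(z)=\varkappa h^{s+6}z^4(12-z)\int_0^1e^{z(u_j+hv)}\chi(v)\,\dd v .
\]
As $\beta_j(12)=0$, the stationary distribution is exponential with rate $12$ under every hypothesis. For large $K$ and $n$, all hypotheses lie in $\cX_1^s$. Their densities are $c\varkappa h^s$ apart in the supremum norm. For $\re z\ge4$,
\begin{equation}\label{e:beta}
|\beta_j(z)|+|\beta_j'(z)|\le C\varkappa h^{s+1}\min\{|hz|^5,1\}.
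\end{equation}

Let $p_j(x,y)$ be the transition density over time $\Delta$. We prove below that
\begin{equation}\label{e:chi}
\int_0^\infty\!\!\int_0^\infty e^{-12x}\,\frac{(p_j-p_0)^2}{p_0}(x,y)\,\dd y\,\dd x\le C\varkappa^2h^{2s+11}.
\end{equation}
The Kullback--Leibler divergence of the sample under hypothesis $j$ from hypothesis $0$ is then at most $Cn\varkappa^2h^{2s+11}=C\varkappa^2\log n$. For small $\varkappa$ this is below $\frac1{10}\log M$. By Theorem 2.5 of \cite{t2009}, every estimator then errs by at least half the separation, with probability bounded away from zero, under some hypothesis. This gives the lower bound.

\step{A formula for the transition density}
Let $\Phi=\Phi_0+t\beta_j$ with $0\le t\le1$. On $\re z\ge4$, for large $n$, the function $\Phi(z)-z^2$ is bounded and $\re\Phi'(z)\ge8-156/25-o(1)\ge1$. Hence $|\Phi(a)-\Phi(z)|\ge|a-z|$ on this half-plane. It follows that
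\begin{equation}\label{e:sep}
|\Phi(a)-\Phi(z)|\ge c\,|a|^2/|z|^2\quad(\re a-1=\re z\ge4),\qquad|\Phi(z)|\ge1\quad(\re z\ge13).
\end{equation}

Write $\int_{(k)}$ for $(2\pi\ii)^{-1}$ times the integral over $\re z=k$. Let $T_y$ be the first passage time of $X$ above $y>0$. By Kendall's identity \citep[Corollary VII.3]{b1996}, its defective density $\ell_y(v)$ is $y/v$ times the density of $X(v)$ at $y$. Fourier inversion and integration by parts give
\[
\ell_y(v)=\int_{(k)}\Phi'(z)\,e^{v\Phi(z)-zy}\,\dd z .
\]
Put $S(x,y)=\bbP_x(V(\Delta)>y)$. By \eqref{e:V} and time reversal, $S(0,y)=e^{-12y}-\int_\Delta^\infty\ell_y(v)\,\dd v$, and for real $a>4$,
\[
\int_0^\infty e^{-ax}\big(S(x,y)-S(0,y)\big)\dd x=\frac1a\,\bbE\big[e^{a(X(\Delta)-y)};\,T_y>\Delta\big]=\frac1a\int_\Delta^\infty e^{-(v-\Delta)\Phi(a)}\ell_y(v)\,\dd v .
\]
The last step uses the exponential tilt with parameter $a$, under which $T_y$ is finite.

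Insert the formula for $\ell_y$ and integrate over $v$. For $S(0,y)$ do this with $k=4$, and then move the contour past $z=12$, where the residue absorbs the term $e^{-12y}$. Differentiating in $y$, we find for almost every $y$ that the transition density $p$ satisfies
\begin{align}
p(0,y)&=\int_{(k')}\frac{z\Phi'(z)}{\Phi(z)}\,e^{\Delta\Phi(z)-zy}\,\dd z,&&k'\ge13,\label{e:p0}\\
\int_0^\infty e^{-ax}\big(p(x,y)-p(0,y)\big)\dd x&=\int_{(k)}\frac{z\Phi'(z)\,e^{\Delta\Phi(z)-zy}}{a\,(\Phi(a)-\Phi(z))}\,\dd z,&&\re a>k\ge4.\label{e:px}
\end{align}
Here \eqref{e:px} extends from real to complex $a$ by analytic continuation.

\step{Proof of \eqref{e:chi}}
Take an integer $k\ge4$ and $\re a=k+1$. By \eqref{e:beta} and \eqref{e:sep}, the derivative in $t$ of the integrand in \eqref{e:px} is bounded by
\[
C|z|^{11}\,|e^{\Delta z^2}|\,e^{-ky}\big(|\beta_j(a)|\,|a|^{-5}+\varkappa h^{s+6}|a|^{-3}\big).
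\]
By \eqref{e:beta}, the square of the last factor has integral at most $C\varkappa^2h^{2s+11}$ along the line $\re a=k+1$. In the same way, \eqref{e:p0} with $k'=\max\{k,13\}$ gives $|(p_j-p_0)(0,y)|\le C\varkappa h^{s+6}k^{11}e^{\Delta k^2-ky}$. Plancherel's theorem now yields, for almost every $y$,
\begin{equation}\label{e:pl}
\int_0^\infty e^{2ky-2(k+1)x}(p_j-p_0)^2(x,y)\,\dd x\le C\varkappa^2h^{2s+11}k^{22}e^{2\Delta k^2}.
\end{equation}

It remains to bound $p_0$ from below. Paths without jumps give $p_0(x,y)\ge c\,e^{-(y-x)^2/(4\Delta)}$. For $y<x$, consider paths with exactly one jump, which occurs in the middle third of $[0,\Delta]$ and leads from $[x+1,x+2]$ into $[y,y+1]$. These give $p_0(x,y)\ge c\,e^{-x}$. Consequently
\[
\frac{e^{-12x}}{p_0(x,y)}\le Ce^{-y}\sum_{k\ge4}e^{-3\Delta k^2}e^{2ky-2(k+1)x}.
\]
For $y<x$ the term $k=4$ suffices. For $v=y-x\ge0$ we have used $\sum_{k\ge4}e^{2kv-3\Delta k^2}\ge c\,e^{v^2/(3\Delta)}$. Multiplying by $(p_j-p_0)^2$, integrating, and applying \eqref{e:pl} proves \eqref{e:chi}.
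\end{proof}

\end{document}
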